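\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}

\title{Analytic kernels on geodesic and symmetric spaces:\\ a sharp curvature bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work shows that the failure of the Gaussian kernel on curved spaces is the limiting case of a quantitative law, obeyed by all analytic distance kernels. Let $g$ be a non-constant even function whose Taylor series at the origin has radius of convergence $R>0$ and represents $g$ there. If $g(d(x,y))$ is positive-definite on a geodesic metric space, then this space has curvature at least $-\pi^2/R^2$ in the sense of Alexandrov. If $g$ is entire and not periodic, the space is a convex subset of a Hilbert space. No symmetry, smoothness, completeness or finite dimension is assumed, and the constant $\pi^2$ is optimal. A matching construction determines the supremum of the admissible radii on the spaces of real and complex covariance matrices, where it equals $\pi\sqrt2$ in every size $p\geq2$, and on all irreducible non-compact symmetric spaces apart from two quaternionic families and one exceptional space. Compact symmetric spaces of rank at least two carry no such kernel at all.
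\end{abstract}

\section{Introduction}
Kernel methods and Gaussian process models both start from a positive-definite kernel. On a metric space, the most accessible candidates are the distance kernels
\begin{equation}\label{eq:dist}
k(x,y)=g(d(x,y)),
\end{equation}
where the profile $g$ is usually borrowed from Euclidean practice. Many standard profiles are even and analytic: the Gaussian $e^{-\lambda r^2}$, the rational quadratic, the hyperbolic secant, and the Bessel profiles. One would like to know which of these survive on a curved space, and how much curvature they can tolerate.

Most of what is known concerns the Gaussian. A complete Riemannian manifold on which it is positive-definite for every $\lambda$ is Euclidean \cite{feragen,jayasumana}, and the question of particular bandwidths was raised in \cite{feragenopen}. Every $\lambda$ fails on the circle \cite{circle} and on closed manifolds which are not simply connected \cite{siranli}. The closest earlier work is that of Da Costa, Mostajeran, Ortega and Said \cite{source}. They prove that every $\lambda$ fails on compact symmetric spaces, and on those non-compact ones which contain a three-dimensional hyperbolic space. They treat the hyperbolic plane numerically, for a range of $\lambda$. They also find that another analytic profile, $(\cosh r)^{-a}$, is positive-definite on the hyperbolic plane. For Mat\'ern profiles, which are not of the analytic type considered here, recent results on covariance matrices appear in \cite{zli}.

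The present work identifies the quantity which separates the Gaussian from the hyperbolic secant. It is the radius of convergence $R$ of the profile at the origin. If (\ref{eq:dist}) is positive-definite on a geodesic space, then
\begin{equation}\label{eq:law}
\text{curvature}\;\geq\;-\pi^2/R^2 .
\end{equation}
When $R=\infty$, positive curvature is also excluded, unless the profile is periodic. The statement pursued in \cite{source}, hyperbolic plane included, is thus a special case of a theorem about all entire profiles on all geodesic spaces. Inequality (\ref{eq:law}) also covers profiles with finite $R$, for which the answer does depend on the bandwidth.

Section \ref{sec:analytic} introduces analytic distance kernels. Section \ref{sec:main} states the two main results, called the curvature theorem and the flatness theorem, and Section \ref{sec:examples} applies them to familiar kernels. Sections \ref{sec:compact} and \ref{sec:noncompact} turn to symmetric spaces. In the compact case, analytic kernels exist only in rank one. In the non-compact case, explicit kernels are constructed which attain or approach the bound (\ref{eq:law}). The longer proofs are gathered in Section \ref{sec:proofs}.

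Several ideas are taken from elsewhere. The feature map of a distance kernel sends geodesics to congruent screw lines, in the sense of von Neumann and Schoenberg \cite{vns}. Maps with this property are central to the study of harmonic manifolds and helical immersions \cite{besse,sakamoto,szabo}. The model for (\ref{eq:law}) is the theorem of Lempert and Sz\H{o}ke \cite{ls}, that a Riemannian manifold with a Grauert tube of radius $r$ has sectional curvatures at least $-\pi^2/4r^2$. The idea of bounding curvature through a Pick function built from Jacobi fields is theirs. Here, the Pick property is derived from positive-definiteness, and the manifold itself has to be constructed from the metric space. On symmetric spaces, the holomorphic extension of spherical functions is studied in \cite{ks}, and their explicit form for complex groups is used to design invariant kernels in \cite{complexcov}.

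Two questions are left open. Periodic profiles are not classified on general geodesic spaces. Also, the optimal radius is only bounded, and not determined, on the symmetric spaces listed in Remark \ref{rem:left}.

\section{Analytic distance kernels}\label{sec:analytic}
Let $M$ be a metric space with more than one point. A geodesic in $M$ is a distance-preserving map from a non-degenerate interval into $M$, and $M$ is a geodesic space if any two distinct points are joined by one. A real symmetric kernel $k$ is positive-definite if all the matrices $(k(x_i,x_j))$ are positive semidefinite. Equivalently,
\[
k(x,y)=\Phi(x)\cdot\Phi(y)
\]
for a map $\Phi$ from $M$ to a real Hilbert space $\HH$. The dot product is extended \emph{bilinearly} to the complexification $\HH_{\mathbb C}$, while $\|\cdot\|$ denotes the Hermitian norm.

The kernel (\ref{eq:dist}) will be called \emph{analytic of radius} $R\in(0,\infty]$ if
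\begin{equation}\label{eq:series}
g(r)=\sum_{j\geq0}a_j\,r^{2j}\qquad\text{for all small } r\geq0,
\end{equation}
where the series is \emph{non-constant} and has radius of convergence $R$. Write $g(r)=\tilde g(r^2)$. Nothing is assumed about $g$ away from the origin, in view of the following classical facts.

\begin{lemma}\label{lem:screw}
Assume that $k$ is analytic of radius $R$ and positive-definite on a geodesic space $M$.

\emph{(a)} There is a finite symmetric positive measure $\mu$ on $\mathbb R$, not concentrated at $0$, such that
\begin{equation}\label{eq:bochner}
g(z)=\int\cos(z\xi)\,\mu(d\xi),\qquad |\im z|<R,
\end{equation}
is a holomorphic extension of (\ref{eq:series}), which agrees with the profile at every distance occurring in $M$.

\emph{(b)} Any curve $c$ in $\HH$, defined on a non-degenerate interval and such that $c(s)\cdot c(t)=g(s-t)$, extends holomorphically to the strip $\Sigma=\{|\im z|<R/2\}$, with values in $\HH_{\mathbb C}$. The extension is the image of $z\mapsto e^{\ii z\xi}\in L^2(\mu)$ under a linear isometry. In particular, for $z\in\Sigma$ and $t\in\mathbb R$,
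\begin{equation}\label{eq:norms}
\|c(z)\|^2=g(2\ii\im z),\qquad \|c^{(j)}(t)\|^2=m_j:=\int\xi^{2j}\,\mu(d\xi).
\end{equation}
\end{lemma}

\begin{proof}
The map $\Phi$ is continuous, since $\|\Phi(x)-\Phi(y)\|^2=2g(0)-2g(d(x,y))$. If $M$ contains a geodesic of length $\ell$, then $g(|t|)$ is therefore continuous and positive-definite on $[-\ell,\ell]$. By Krein's extension theorem \cite{krein}, it is the restriction of the Fourier transform of a finite positive measure $\mu$, which may be symmetrised. When such a transform agrees near $0$ with a power series of radius $R$, the Fourier integral converges absolutely and is holomorphic on $|\im z|<R$ \cite[Theorem 7.1.1]{lukacs}. Thus $\mu$ is determined by (\ref{eq:series}) and does not depend on $\ell$. This proves (a).

For (b), $e_z(\xi)=e^{\ii z\xi}$ is a holomorphic map from $\Sigma$ to $L^2(\mu)$, and $\langle e_s,e_t\rangle=g(s-t)$ for real $s,t$. Hence $e_t\mapsto c(t)$ extends to a linear isometry on the closed span of these $e_t$. By the identity theorem, this span contains every $e_z$.
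\end{proof}

\section{The curvature and flatness theorems}\label{sec:main}
Recall that, for $\kappa>0$, triangles in $M$ are at least as thick as those in the plane of curvature $-\kappa^2$ when
\begin{equation}\label{eq:cbb}
\cosh\big(\kappa\, d(y,\gamma(t))\big)\geq
\frac{\sinh(\kappa(\ell-t))}{\sinh(\kappa\ell)}\cosh\big(\kappa\, d(y,\gamma(0))\big)+
\frac{\sinh(\kappa t)}{\sinh(\kappa\ell)}\cosh\big(\kappa\, d(y,\gamma(\ell))\big)
\end{equation}
for all $y\in M$, all geodesics $\gamma:[0,\ell]\to M$, and all $t\in[0,\ell]$. This is the global form of Alexandrov's condition of curvature at least $-\kappa^2$ \cite{bbi}.

\begin{theorem}[Curvature Theorem]\label{th:curv}
If a geodesic space $M$ carries a positive-definite analytic distance kernel of radius $R$, then $M$ has curvature at least $-\pi^2/R^2$. Precisely, (\ref{eq:cbb}) holds for every $\kappa>0$ with $\kappa\geq\pi/R$.
\end{theorem}

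\begin{theorem}[Flatness Theorem]\label{th:flat}
If, in addition, $R=\infty$ and the entire function $g$ has no non-zero real period, then $M$ is isometric to a convex subset of a Hilbert space.
\end{theorem}

The proofs are given in Sections \ref{sec:proofcurv} and \ref{sec:proofflat}. A small convex ball in a Riemannian manifold is a geodesic space, on which Alexandrov's bounds imply the corresponding bounds on sectional curvature. The obstruction is therefore local.

\begin{corollary}\label{cor:local}
Assume that an analytic distance kernel of radius $R$ is positive-definite on an open subset $U$ of a Riemannian manifold. Then all sectional curvatures on $U$ are at least $-\pi^2/R^2$. They all vanish if the profile is entire and not periodic.
\end{corollary}

\begin{remark}
For an entire non-periodic profile, Theorem \ref{th:flat} also holds on length spaces, with the word ``convex'' removed. Indeed, a length space embeds isometrically in its ultrapower, which is geodesic, and on which the kernel remains positive-definite by continuity of $g$.
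\end{remark}

\section{Basic examples}\label{sec:examples}
\subsection{Entire profiles}
The Gaussian is entire and tends to zero along the real axis, so it is not periodic. The same holds for non-zero finite linear combinations of Gaussians, for their products with non-zero even polynomials or with $\cos(br)$, and for the Bessel profiles $r^{-\nu}J_\nu(br)$ with $\nu>-1/2$ and $b>0$. By Corollary \ref{cor:local}, none of these gives a positive-definite kernel on any non-empty open subset of a non-flat symmetric space, whatever the parameters. The kernel $\cos d(x,y)$ on the unit sphere shows that periodic profiles must be excluded from Theorem \ref{th:flat}.

\subsection{Hyperbolic secant and rational quadratic kernels}
Let $a,b,\ell>0$, and consider a Riemannian manifold with a sectional curvature equal to $-\kappa^2<0$ at some point. Corollary \ref{cor:local} gives the following necessary conditions for positive-definiteness:
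\begin{align*}
g(r)&=(\cosh br)^{-a}, & R&=\pi/2b, & b&\geq\kappa/2;\\
g(r)&=(1+r^2/2a\ell^2)^{-a}, & R&=\ell\sqrt{2a}, & 2a\ell^2\kappa^2&\leq\pi^2 .
\end{align*}
The first cannot be improved. In the Poincar\'e disc of curvature $-1$,
\[
\big(\cosh(d(z,w)/2)\big)^{-a}=(1-|z|^2)^{a/2}(1-|w|^2)^{a/2}\,\big|(1-z\bar w)^{-a/2}\big|^2 .
\]
This classical kernel is positive-definite for all $a>0$, because $(1-u)^{-a/2}$ has positive Taylor coefficients. Its radius is $\pi$. Thus, the constant in Theorem \ref{th:curv} is optimal, and it is attained.

\subsection{Branching spaces}
A tripod, made of three segments of length $\ell$ with a common endpoint, violates (\ref{eq:cbb}) for every $\kappa$, since $\cosh^2(\kappa\ell)<\cosh(2\kappa\ell)$. Hence no analytic distance kernel is positive-definite on a space which contains an isometric tripod. Examples are metric graphs with a branch point and the spaces of phylogenetic trees of \cite{bhv}.

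\section{Compact symmetric spaces}\label{sec:compact}
In the compact case, a lower curvature bound is no restriction. The obstruction comes instead from the cut locus. The following proposition, proved in Section \ref{sec:proofcut}, is the analogue for kernels of a result of Sakamoto on helical embeddings \cite{sakamoto}.

\begin{proposition}\label{prop:cut}
Let $M$ be a complete connected Riemannian manifold of dimension at least two, which carries a positive-definite analytic distance kernel. Then either $M$ has no cut points, or $M$ is compact and its injectivity radius equals its diameter.
\end{proposition}

\begin{corollary}\label{cor:compact}
A compact symmetric space carries a positive-definite analytic distance kernel if and only if it has rank one.
\end{corollary}

\begin{proof}
When the injectivity radius equals the diameter, all Riemannian geodesics are closed \cite[Corollary 5.42]{besse}. This fails in rank at least two, because of flat tori. Conversely, scale a rank-one space to have diameter $\pi$. The kernel $\cos^2(d(x,y)/2)$ is then $(1+x\cdot y)/2$ on a sphere, and is the scalar product of two rank-one projectors on a projective space.
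\end{proof}

In particular, on Grassmannians and compact Lie groups of rank at least two, the rational quadratic and hyperbolic secant kernels fail for all values of their parameters.

\begin{remark}
The recent preprint \cite{blaschke} states that every closed connected Riemannian manifold whose injectivity radius equals its diameter is a rank-one symmetric space. Combined with Proposition \ref{prop:cut}, it implies that no other closed manifold carries a positive-definite analytic distance kernel. That preprint is not used elsewhere in this work.
\end{remark}

\section{Non-compact symmetric spaces}\label{sec:noncompact}
Here, $M$ is a symmetric space of non-compact type, possibly multiplied by a Euclidean factor. Let $n$ be its dimension, and $-\kappa^2<0$ the minimum of its sectional curvatures. Let $\mathfrak a$ be the tangent space to a maximal flat through the origin $o$, identified with its dual by the metric. The Jacobi operator of $a\in\mathfrak a$ has eigenvalues $0$ and $-\langle\alpha,a\rangle^2$, where $\alpha$ ranges over the roots \cite{helgason1}. Therefore, $\kappa$ is the length of the longest root.

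Denote by $R(M)$ the supremum of the radii of the positive-definite analytic distance kernels on $M$. Theorem \ref{th:curv} gives $R(M)\leq\pi/\kappa$. The aim is now to obtain the opposite inequality.

\subsection{Rank one}
In rank one, the bound is attained by a hyperbolic secant. These kernels are of the classical Berezin type. A short proof is included in Section \ref{sec:proofrankone} for completeness.

\begin{proposition}\label{prop:rankone}
If $M$ has rank one, then $(\cosh(\kappa\,d(x,y)/2))^{-a}$ is positive-definite for $a>2(n-1)$. Its radius is $\pi/\kappa$.
\end{proposition}

\subsection{Complex groups}
Say that $M$ is of complex type if its non-Euclidean factor is $G/H$ with $G$ a complex semisimple group. Let $N$ be the number of positive roots, and $\rho$ their sum (each root has multiplicity two). Although no Gaussian kernel is positive-definite on $M$, certain mixtures of Gaussians are. For $R,\nu>0$, put
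\begin{equation}\label{eq:mixture}
g_{R,\nu}(r)=\int_0^\infty\lambda^{\nu+n/2-1}\exp\!\Big(-\lambda(R^2+r^2)-\frac{|\rho|^2}{4\lambda}\Big)\,d\lambda .
\end{equation}
This is a constant multiple of $s^{-\nu-n/2}K_{\nu+n/2}(|\rho|s)$, where $s=\sqrt{R^2+r^2}$ and $K$ is the modified Bessel function of the second kind. The integral is holomorphic for $|r|<R$, and tends to infinity as $r\to\ii R$ along the imaginary axis. Its radius is therefore exactly $R$. Write $\sinc u=(\sin u)/u$.

\begin{proposition}\label{prop:complex}
Let $M$ be of complex type and $0<R<R'<\pi/\kappa$. The kernel $g_{R,\nu}(d(x,y))$ is positive-definite whenever $(R/R')^{2\nu}\leq(\sinc\kappa R')^{N}$, and so for all large $\nu$.
\end{proposition}

The proof is given in Section \ref{sec:proofcomplex}.

\subsection{The general case}
Other spaces are reached by restriction, using the following lemma, proved in Section \ref{sec:proofembed}.

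\begin{lemma}\label{lem:embed}
The metric space $M$ embeds isometrically in a space of complex type. This space can be chosen with the same $\kappa$ as $M$, provided that
\begin{quote}
\emph{(C)} each irreducible non-Euclidean factor of $M$ is of complex type, or has a highest root of multiplicity one.
\end{quote}
\end{lemma}

Together with Theorem \ref{th:curv} and the two propositions above, this yields the following.

\begin{theorem}\label{th:radius}
One always has $0<R(M)\leq\pi/\kappa$. If $M$ has rank one or satisfies \emph{(C)}, then
\[
R(M)=\pi/\kappa .
\]
\end{theorem}

For example, consider real or complex $p\times p$ positive-definite matrices, $p\geq2$, with the distance $\|\log(x^{-1/2}yx^{-1/2})\|_F$. On the flat of diagonal matrices $\mathrm{diag}(e^{h_1},\ldots,e^{h_p})$, the roots are $(h_i-h_j)/2$, so $\kappa^2=1/2$. Condition (C) holds, and $R(M)=\pi\sqrt2$ for every $p$.

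\begin{remark}\label{rem:left}
According to the tables of multiplicities in \cite[Chapter X]{helgason1}, the only irreducible spaces for which Theorem \ref{th:radius} does not determine $R(M)$ are $SU^*(2p)/Sp(p)$ with $p\geq3$, $Sp(p,q)/(Sp(p)\times Sp(q))$ with $p,q\geq2$, and $E_{6(-26)}/F_4$.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:curv}}\label{sec:proofcurv}
The first three lemmas place a neighbourhood of each point of $M$ inside an analytic Riemannian manifold, possibly of infinite dimension. The fourth shows that the Hessian of the distance, continued to complex distances, has a negative semidefinite imaginary part in the upper half of a strip. The comparison inequality follows from this.

\subsubsection{Notation}
\begin{itemize}
\item Multiply $g$ by a positive constant so that $m_1=1$, and put $\psi=-g'$. This function is odd, with $\psi'(0)=1$. By (\ref{eq:bochner}), $\psi(\ii y)/\ii=\int\xi\sinh(y\xi)\,\mu(d\xi)>0$ for $0<y<R$.

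\item For a geodesic $\sigma$, let $\Phi_\sigma$ be the extension of $\Phi\circ\sigma$ given by Lemma \ref{lem:screw}. If $\sigma$ issues from $x=\sigma(0)$, the unit vector $v=\Phi_\sigma'(0)$ is its \emph{direction}. Note that $v\cdot\Phi(x)=0$, since $\|\Phi\|$ is constant. By (\ref{eq:norms}), with constants depending only on $g$,
\begin{equation}\label{eq:taylor}
\Phi(\sigma(r))=\Phi(x)+rv+O(r^2),\qquad \|\Phi(x)-\Phi(y)\|=d(x,y)+O(d(x,y)^2).
\end{equation}

\item $K_x$ is the cone of non-negative multiples of directions at $x$. Its closed linear span is $T_x$, and $\Pi_x$ is the orthogonal projection onto $T_x$. If $a=cv\in K_x$, where $v$ is the direction of a chosen geodesic $\sigma$, put $x_a(t)=\sigma(ct)$ for small $t\geq0$.

\item Given $a,b\in K_x$, let $\ell_t=d(x_a(t),x_b(t))$. Let $\gamma_t$ be a geodesic issuing from $x_a(t)$ with $\gamma_t(\ell_t)=x_b(t)$ (any geodesic from $x_a(t)$, if $\ell_t=0$). By (\ref{eq:taylor}), for $\theta\in[0,1]$,
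\begin{equation}\label{eq:chord}
\ell_t=t\|a-b\|+O(t^2),\qquad \Phi(\gamma_t(\theta\ell_t))=\Phi(x)+t\big((1-\theta)a+\theta b\big)+O(t^2).
\end{equation}
\end{itemize}

\subsubsection{First variation}
\begin{lemma}\label{lem:first}
The closure $\overline K_x$ is a convex cone. If $\sigma$ and $\gamma$ issue from $x$ with directions $v$ and $w$, then
\begin{equation}\label{eq:proj}
\Pi_x\Phi_\sigma(z)=\psi(z)\,v\qquad\text{for all } z\in\Sigma,
\end{equation}
and, for each small $s>0$, one has $d(\gamma(t),\sigma(s))=s-(v\cdot w)\,t+o(t)$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
By (\ref{eq:taylor}), the vector $t^{-1}(\Phi(\gamma_t(\theta\ell_t))-\Phi(x))$ lies within $O(t)$ of $K_x$. Convexity now follows from (\ref{eq:chord}).

Take $s>0$ small, so that $\psi(s)>0$. Differentiating $g(d(\gamma(t),\sigma(s)))=\Phi_\gamma(t)\cdot\Phi_\sigma(s)$ gives
\[
d(\gamma(t),\sigma(s))=s-c(s)\,t+o(t),\qquad c(s)=w\cdot\Phi_\sigma(s)/\psi(s).
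\]
By the triangle inequality, $d(\gamma(t),\sigma(s))-s$ is non-increasing in $s$. Hence $c(s)\geq c(0+)=v\cdot w$.

The triangle inequality also gives $c(s)\leq1$, with equality when $\gamma=\sigma$. As $\gamma$ is arbitrary, $a\cdot\Phi_\sigma(s)\leq\psi(s)\|a\|$ for all $a\in\overline K_x$, with equality at $a=v$. Taking $a=v+\varepsilon w$ and letting $\varepsilon\downarrow0$ yields $c(s)\leq v\cdot w$. Thus $c(s)=v\cdot w$ for every direction $w$. This is (\ref{eq:proj}) for small $z>0$, and the identity theorem gives it on $\Sigma$.
\end{proof}

Convexity has a consequence which will be used several times.
\begin{quote}
(D) Let $F$ be analytic near the origin of $T_x\times T_x$. If, for all $a,b\in K_x$, one has $F(ta,tb)=0$ for sufficiently small $t\geq0$, then $F$ vanishes near the origin.
\end{quote}
Indeed, each homogeneous term of the Taylor series of $F$ vanishes on $\overline K_x\times\overline K_x$. If $V$ is spanned by finitely many elements of $\overline K_x$, then $V\cap\overline K_x$ has interior in $V$. So each term vanishes on $V\times V$, and by continuity on $T_x\times T_x$. The same holds for functions of one variable.

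\subsubsection{The Taylor coefficients of a geodesic}
Write the local inverse of $\psi$ at $0$ as $r\mapsto r\beta(r^2)$, and define
\[
L_x(p)=\beta(\|\Pi_xp\|^2)\,\Pi_xp .
\]
This map is analytic on a ball about $\Phi(x)$ in $\HH$, whose radius depends only on $g$. By (\ref{eq:proj}), $L_x(\Phi(\sigma(r)))=rv$ for small $r$, so $L_x\circ\Phi$ plays the role of a Riemannian logarithm.

\begin{lemma}\label{lem:poly}
There are continuous homogeneous polynomials $P_j:T_x\to\HH$, of degree $j$, such that $\Phi_\sigma^{(j)}(0)/j!=P_j(v)$ for every geodesic $\sigma$ issuing from $x$ with direction $v$. Moreover,
\begin{equation}\label{eq:pnorm}
\|P_j(u)\|=m_j^{1/2}\,\|u\|^j/j!\qquad\text{for all } u\in T_x .
\end{equation}
\end{lemma}

\begin{proof}
Take $P_0=\Phi(x)$ and $P_1(u)=u$. Let $j\geq2$, assume $P_0,\ldots,P_{j-1}$ have been found, and put
\[
\varrho(p)=p-\sum_{l<j}P_l(L_x(p)).
\]
This map is analytic near $\Phi(x)$. At $p=\Phi(\sigma(r))$, it is the Taylor remainder of $\Phi_\sigma$. Hence
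\begin{equation}\label{eq:rem}
\varrho(\Phi(\sigma(r)))=r^j\,\Phi_\sigma^{(j)}(0)/j!+O(r^{j+1})
\end{equation}
uniformly in $\sigma$. By Lemma \ref{lem:screw}, the squared norm of this remainder is
\[
\int\Big|e^{\ii r\xi}-\sum_{l<j}\frac{(\ii r\xi)^l}{l!}\Big|^2\mu(d\xi)=:\eta(r^2),
\]
where $\eta$ is analytic near $0$ and $\eta(r^2)=O(r^{2j})$. Therefore,
\begin{equation}\label{eq:remnorm}
\|\varrho(p)\|^2=\eta(\|L_x(p)\|^2)\qquad\text{for $p=\Phi(y)$, with $y$ near $x$.}
\end{equation}

Let $a,b\in K_x$ have norms at most $1$, so that $\ell_t\leq2t$. For small $t$, consider
\[
q_t(s)=\varrho(\Phi_{\gamma_t}(s)),\qquad |s|\leq2t .
\]
The points $\Phi_{\gamma_t}(s)$ lie within $3t$ of $\Phi(x)$. They need not belong to $\Phi(M)$, but they still satisfy (\ref{eq:remnorm}), because both sides are analytic in $s$ and agree for small $s\geq0$. Thus $\|q_t\|_\infty\leq Ct^j$. By (\ref{eq:norms}) and the chain rule, $\|q_t^{(j)}\|_\infty$ and $\|q_t^{(j+1)}\|_\infty$ are at most $C$. Here and below, $C$ does not depend on $a,b,t$. The usual interpolation inequality, on an interval of length $4t$, gives
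\[
\|q_t'\|_\infty\leq C\big(t^{-1}\|q_t\|_\infty+t^{j-1}\|q_t^{(j)}\|_\infty\big)\leq Ct^{j-1}.
\]
For $a=cv$, set $P_j(a)=c^j\Phi_\sigma^{(j)}(0)/j!$, where $\sigma$ is the geodesic chosen for $a$. By (\ref{eq:rem}) and (\ref{eq:chord}),
\[
\|P_j(a)-P_j(b)\|=\lim_{t\downarrow0}t^{-j}\|q_t(0)-q_t(\ell_t)\|\leq C\|a-b\| .
\]
So $P_j(a)$ does not depend on the choice of $\sigma$, and $P_j$ extends to a continuous, positively homogeneous function on $\overline K_x$. Using (\ref{eq:rem}) and (\ref{eq:chord}) again,
\[
t^{-j}q_t(\theta\ell_t)\longrightarrow P_j((1-\theta)a+\theta b)\qquad\text{for }\theta\in[0,1].
\]
The derivative of order $j+1$ in $\theta$ of the left-hand side is $O(t)$, and its derivative of order $j$ is at most $C(\ell_t/t)^j$ in norm. The limit is therefore a polynomial in $\theta$ of degree at most $j$, whose coefficient of $\theta^j$ has norm at most $C\|a-b\|^j$. By scaling and continuity, this holds for all $a,b\in\overline K_x$.

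Let $V$ have a finite basis $(a_l)$ in $\overline K_x$. The function $P_j(\sum s_la_l)$ is a polynomial of degree at most $j$ in each $s_l\geq0$ separately. By Lagrange interpolation, it is the restriction of a polynomial on $V$, which must be homogeneous of degree $j$. This polynomial agrees with $P_j$ on all of $V\cap\overline K_x$, as is seen along segments ending at $\sum a_l$. Since $V\cap\overline K_x$ has interior in $V$, the polynomials obtained for different $V$ are compatible. They define a homogeneous polynomial on the linear span $\overline K_x-\overline K_x$.

The value of this polynomial at $b-a$ is the coefficient of $\theta^j$ considered above. Hence $\|P_j(u)\|\leq C\|u\|^j$ on this span. By polarisation, $P_j$ extends to a continuous polynomial on $T_x$. Finally, the square of (\ref{eq:pnorm}) holds on $K_x$ by (\ref{eq:norms}), and so on $T_x$ by (D).
\end{proof}

\subsubsection{A local manifold}
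Put $E_x(u)=\sum_jP_j(u)$. By Cauchy's estimates for $\Phi_\sigma$, the numbers $m_j^{1/2}/j!$ grow at most geometrically. The symmetric multilinear map associated with $P_j$ has norm at most $e^j\|P_j\|$. It follows from (\ref{eq:pnorm}) that there is $r_0>0$, depending only on $g$, with the following properties. The map $E_x$ is analytic on the ball $\mathcal N=\{u\in T_x:\|u\|<r_0\}$, and
\begin{equation}\label{eq:close}
\|dE_x(u)a-a\|\leq\|a\|/5\qquad\text{for } u\in\mathcal N,\ a\in T_x .
\end{equation}
Moreover, if $d(x,y)<r_0$, then $L_x$ is analytic near $\Phi(y)$, the vector $u=L_x(\Phi(y))$ has norm $d(x,y)$, and $\Phi(y)=E_x(u)$.

Equip $\mathcal N$ with the metric pulled back by $E_x$. It becomes an analytic Riemannian manifold modelled on the Hilbert space $T_x$. The local theory of geodesics and Jacobi fields holds in this setting \cite[Chapters VIII and IX]{lang}. In particular, short geodesics near $0$ are minimising, and $d_{\mathcal N}(u,u')^2=\|\exp_u^{-1}u'\|_u^2$ near $(0,0)$. This function and the exponential map are analytic, by the analytic versions of the existence theorem for differential equations and of the inverse function theorem.

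\begin{lemma}\label{lem:manifold}
For $u,u'$ near $0$ in $\mathcal N$, one has $\exp_0(u)=u$ and
\begin{equation}\label{eq:kernelN}
E_x(u)\cdot E_x(u')=g(d_{\mathcal N}(u,u')).
\end{equation}
\end{lemma}

\begin{proof}
Let $d(x,y)<r_0$ and $u=L_x(\Phi(y))$. The subspace $V=dE_x(u)T_x$ is closed, by (\ref{eq:close}). It contains $T_y$, since $\Phi\circ\gamma=E_x\circ L_x\circ\Phi\circ\gamma$ near the start of any geodesic $\gamma$ issuing from $y$. By (\ref{eq:close}), every unit vector of $V$, and so of $T_y$, lies within $1/4$ of $T_x$. Exchanging $x$ and $y$, every unit vector of $T_x$ lies within $1/4$ of $T_y$. Thus every unit vector of $V$ lies within $1/2$ of $T_y$. None can be orthogonal to $T_y$, so $V=T_y$.

By (\ref{eq:proj}), $\Pi_y\Phi_\gamma''(0)=0$, since $\psi''(0)=0$. For any geodesic $\gamma$ of $M$ near $x$, the acceleration of $\Phi\circ\gamma$ is therefore everywhere normal to the immersion $E_x$. In other words, $L_x\circ\Phi\circ\gamma$ is a unit-speed geodesic of $\mathcal N$. It follows that $L_x\circ\Phi$ preserves distances near $x$. Since it maps $x_a(t)$ to $ta$,
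\[
\exp_0(ta)=ta,\qquad E_x(ta)\cdot E_x(tb)=\tilde g\big(d_{\mathcal N}(ta,tb)^2\big)
\]
for $a,b\in K_x$ and small $t\geq0$. Now apply (D).
\end{proof}

\subsubsection{The Hessian at complex distances}
Fix $\kappa>0$ with $\kappa\geq\pi/R$, and let $\Sigma_\kappa=\{|\im z|<\pi/2\kappa\}\subset\Sigma$. Let $\sigma$ issue from $x$ with direction $v$. Write $E=E_x$, and let $v^\perp$ be the orthogonal complement of $v$ in $T_x$. Define a bounded operator $A(z)$ on the complexification of $v^\perp$ by
\[
w\cdot A(z)w'=-\,d^2E(0)(w,w')\cdot\Phi_\sigma(z)\,/\,\psi(z).
\]
It is symmetric for the dot product, meromorphic in $z\in\Sigma$, and real for real $z$.

For small $t>0$, $\Phi_\sigma(t)=E(tv)$. Differentiate (\ref{eq:kernelN}) twice at $u=0$, with $u'=tv$. As the coordinates are normal, this shows that $A(t)$ is the Hessian at $0$ of $d_{\mathcal N}(\cdot,tv)$, restricted to $v^\perp$. That Hessian vanishes on $v$, and the gradient is $-v$. So, if $w\in T_x$ has component $w_\perp$ in $v^\perp$,
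\begin{equation}\label{eq:hess}
d^2E(0)(w,w)\cdot\Phi_\sigma(z)=g''(z)\,(v\cdot w)^2-\psi(z)\;w_\perp\cdot A(z)w_\perp ,
\end{equation}
first for small $z>0$, and then on $\Sigma$ by the identity theorem.

\begin{lemma}\label{lem:pick}
Let $w\in v^\perp$ be a unit vector and $h(z)=w\cdot A(z)w$. Then $h$ is holomorphic in the upper half of $\Sigma_\kappa$, with $\im h\leq0$ there. If $h$ has no pole in $(0,r)$, then
\begin{equation}\label{eq:coth}
h(t)\leq\kappa\coth(\kappa t)\qquad\text{for } 0<t<r .
\end{equation}
\end{lemma}

\begin{proof}
For $z$ near $0$, let $Y(z)$ be the operator $w\mapsto\sum_jz^j\,dP_j(v)w$, from the complexification of $v^\perp$ to $\HH_{\mathbb C}$. For real $t$, $Y(t)w=dE(tv)(tw)$.

\emph{Step 1: $Y$ extends holomorphically to $\Sigma_\kappa$.} For any unit vector $u\in T_x$, Lemma \ref{lem:manifold} gives $E(su)\cdot E(tu)=g(s-t)$ for small $s,t$. By Lemma \ref{lem:screw}, $t\mapsto E(tu)$ has an extension $c_u$ to $\Sigma$, whose norm does not depend on $u$. Let $\omega$ map the unit disc conformally onto $\Sigma_\kappa$, with $\omega(0)=0$, and expand
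\[
c_u(\omega(\zeta))=\sum_jQ_j(u)\,\zeta^j .
\]
Each $Q_j$ is a fixed linear combination of $P_0,\ldots,P_j$. For $0<\delta<1$, Cauchy's estimates give $\|Q_j(u)\|\leq C_\delta\,\delta^{-j}$ on the unit sphere of $T_x$. For a unit vector $w\in v^\perp$, $Q_j(v\cos\theta+w\sin\theta)$ is a trigonometric polynomial of degree at most $j$. Bernstein's inequality then gives $\|dQ_j(v)w\|\leq j\,C_\delta\,\delta^{-j}$. So $\sum_j\zeta^jdQ_j(v)$, restricted to $v^\perp$, converges in operator norm on the unit disc. Near $0$, it equals $Y(\omega(\zeta))$.

\emph{Step 2: an identity between $A$ and $Y$.} Trivialise the normal bundle of the geodesic $t\mapsto tv$ in $\mathcal N$ by parallel transport. Let $\mathsf C,\mathsf S$ be the operator solutions of the Jacobi equation, with $\mathsf C(0)=\mathsf S'(0)=I$ and $\mathsf C'(0)=\mathsf S(0)=0$. Then $Y(t)w$ is the image of $\mathsf S(t)w$ under $dE$. The usual formula for the Hessian of a distance function reads
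\begin{equation}\label{eq:SC}
A(t)=\mathsf S(t)^{-1}\mathsf C(t)=t^{-1}I+O(t).
\end{equation}
Let $0<s<t$ be small and $w,w'\in v^\perp$. Let $J$ be the Jacobi field with $J(s)=0$ and $J(t)=\mathsf S(t)w'$. The first condition gives $J=(\mathsf C-\mathsf SA(s))J(0)$, and the second then gives
\begin{equation}\label{eq:J0}
w'=(A(t)-A(s))\,J(0).
\end{equation}
The gradient in $u$ of the right-hand side of (\ref{eq:kernelN}) is $\psi(d_{\mathcal N})\exp_u^{-1}(u')/d_{\mathcal N}$. At $(u,u')=(sv,tv)$, its derivative with respect to $u'$, in the normal direction $\mathsf S(t)w'$, is $\psi(t-s)J'(s)$. The mixed derivative of (\ref{eq:kernelN}) is therefore
\[
Y(s)w\cdot Y(t)w'=\psi(t-s)\;\mathsf S(s)w\cdot J'(s)=-\psi(t-s)\;w\cdot J(0),
\]
where the second equality holds because the Wronskian $\mathsf Sw\cdot J'-\mathsf S'w\cdot J$ is constant. With (\ref{eq:J0}), this becomes
\begin{equation}\label{eq:key}
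(A(s)-A(t))\,Y(s)^{\mathsf T}\,Y(t)=\psi(t-s)\,I ,
\end{equation}
the transpose being taken for the dot product. By Step 1 and the identity theorem, (\ref{eq:key}) holds for all $s,t\in\Sigma_\kappa$ outside the zeros of $\psi$.

\emph{Step 3: the sign.} Take $t=z$ and $s=\bar z$, where $\im z>0$ and $\psi(z)\neq0$. Then $A(\bar z)=A(z)^*$ and $Y(\bar z)^{\mathsf T}=Y(z)^*$, while $\psi(z-\bar z)=\ii c$ with $c>0$. In terms of the self-adjoint operator $B=(A(z)^*-A(z))/\ii$, identity (\ref{eq:key}) reads $BY(z)^*Y(z)=cI$. Multiplying on the right by $B$,
\[
cB=(Y(z)B)^*\,(Y(z)B)\geq0 .
\]
Thus $\im h(z)=-\tfrac12\,w\cdot Bw\leq0$. This also rules out poles of $h$ in the upper half of $\Sigma_\kappa$.

\emph{Step 4: the bound.} The map $\zeta=\kappa^{-1}\tanh(\kappa z)$ sends the upper half of $\Sigma_\kappa$ conformally onto the upper half-plane. As a function of $\zeta$, $-h$ is a Pick function, that is, a holomorphic function with non-negative imaginary part. By (\ref{eq:SC}), it equals $-1/\zeta+O(\zeta)$ near $0$. The measure in its Nevanlinna representation \cite[Chapter II]{donoghue} therefore has an atom of mass $1$ at $0$. Removing this atom leaves another Pick function, namely $1/\zeta-h$.

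So $\kappa\coth(\kappa z)-h(z)$ has non-negative imaginary part above the real axis. It is real on this axis, so its derivative is non-negative at every real point where it is regular. It vanishes at $0$, and (\ref{eq:coth}) follows.
\end{proof}

\subsubsection{The comparison inequality}
Let $\gamma$ be a geodesic in $M$, let $y\in M$, and put $F(s)=\cosh(\kappa\,d(y,\gamma(s)))$. It will be shown that, at each interior parameter $s$,
\begin{equation}\label{eq:second}
\limsup_{\varepsilon\to0}\,\frac{F(s+\varepsilon)+F(s-\varepsilon)-2F(s)}{\varepsilon^2}\leq\kappa^2F(s).
\end{equation}
Shift the parameter so that $s=0$, and put $x=\gamma(0)$, $w=\Phi_\gamma'(0)$. If $y=x$, then (\ref{eq:second}) is an equality. Otherwise, let $\sigma:[0,r]\to M$ be a geodesic from $x$ to $y$, with direction $v$. Put $c=v\cdot w$ and $h_\perp(t)=w_\perp\cdot A(t)w_\perp$.

For small $\varepsilon$ of either sign, $\Phi(\gamma(\varepsilon))=E(\varepsilon w)$. By (\ref{eq:proj}) and (\ref{eq:hess}), for $0<t<r$ with $\psi(t)\neq0$,
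\[
g\big(d(\gamma(\varepsilon),\sigma(t))\big)=g(t)+c\,\psi(t)\,\varepsilon+\tfrac12\big(c^2g''(t)-\psi(t)h_\perp(t)\big)\varepsilon^2+O(\varepsilon^3).
\]
Only finitely many $t$ are excluded. Inverting $g$ near $t$ gives
\[
d(\gamma(\varepsilon),\sigma(t))-t=-c\,\varepsilon+\tfrac12h_\perp(t)\,\varepsilon^2+O(\varepsilon^3).
\]
The left-hand side is non-increasing in $t$, by the triangle inequality. Hence so is $h_\perp$, outside the excluded points, and $h_\perp$ can have no pole in $(0,r)$. Since $\|w_\perp\|^2=1-c^2$, Lemma \ref{lem:pick} yields
\[
d(\gamma(\varepsilon),y)\leq d(\gamma(\varepsilon),\sigma(t))+r-t\leq r-c\,\varepsilon+\tfrac12(1-c^2)\,\kappa\coth(\kappa t)\,\varepsilon^2+O(\varepsilon^3).
\]
The left-hand side of (\ref{eq:second}) is therefore at most
\[
\kappa^2c^2\cosh(\kappa r)+\kappa^2(1-c^2)\sinh(\kappa r)\coth(\kappa t).
\]
Letting $t\uparrow r$ proves (\ref{eq:second}).

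The right-hand side $F_0$ of (\ref{eq:cbb}) satisfies $F_0''=\kappa^2F_0$, and agrees with $F$ at both endpoints. At a negative minimum of $F-F_0$, inequality (\ref{eq:second}) would give $0\leq\kappa^2(F-F_0)<0$. Hence $F\geq F_0$, which is (\ref{eq:cbb}). \qed

\subsection{Proof of Theorem \ref{th:flat}}\label{sec:proofflat}
The notation is that of Section \ref{sec:proofcurv}, from which only Lemma \ref{lem:first} is needed. Now $\tilde g$ and all the curves $\Phi_\gamma$ are entire. The first step is in the spirit of P\'olya's estimate for composite entire functions \cite{polya}.

\begin{lemma}\label{lem:growth}
If $u$ is entire and $|\tilde g(u(z))|\leq g(2\ii|z|)$ for all $z$, then $u$ is a polynomial of degree at most two.
\end{lemma}

\begin{proof}
For $r\geq1$, choose points $a_r$ and $b_r$ which maximise $|\tilde g|$ on the circles of radii $5r^2$ and $6r^2$ about $0$. Since $g(2\ii|z|)=\tilde g(-4|z|^2)$ and $\tilde g$ is non-constant, the maximum principle shows that $u$ omits $a_r$ and $b_r$ on $|z|\leq r$. The functions $(u(r\zeta)-a_r)/(b_r-a_r)$ thus omit $0$ and $1$ on the unit disc, and they are uniformly bounded at $\zeta=0$. By Schottky's theorem, they are uniformly bounded on $|\zeta|\leq1/2$. So $u(z)=O(|z|^2)$ at infinity.
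\end{proof}

\begin{lemma}\label{lem:quadratic}
For any $x\in M$ and any geodesic $\gamma$, the function $d(x,\gamma(t))^2$ is a polynomial of degree at most two.
\end{lemma}

\begin{proof}
Let $r(t)=d(x,\gamma(t))$, which may be assumed non-constant. Consider the entire functions
\[
F(z)=\Phi(x)\cdot\Phi_\gamma(z),\qquad Q(z)=\Pi_x\Phi_\gamma(z)\cdot\Pi_x\Phi_\gamma(z).
\]
On the domain of $\gamma$, one has $F=g(r)$. One also has $Q=g'(r)^2$, by (\ref{eq:proj}) applied to a geodesic from $x$ to $\gamma(t)$. Hence $F'Q$ does not vanish identically, and its zero set $Z$ is discrete. Call \emph{local solution} a holomorphic function $f$, on a disc in $\mathbb C\setminus Z$, such that
\[
g(f)=F,\qquad (f')^2=(F')^2/Q .
\]
Near each interior parameter $t\notin Z$, $r$ is the restriction of a local solution, by the inverse function theorem. By the second equation, a local solution can be continued along any path in $\mathbb C\setminus Z$. Both equations persist under continuation.

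Two local solutions on the same disc satisfy $f_2=\pm f_1+c$ for a constant $c$. Since $g$ is even and $f_1$ is non-constant, $c$ is a period of $g$. Then $c-\bar c$ is also a period. But $g(\ii y)>g(0)$ for real $y\neq0$, by (\ref{eq:bochner}). So $c$ is real, and $c=0$ by hypothesis.

It follows that the squares of the local solutions define a single holomorphic function $u$ on $\mathbb C\setminus Z$, with $\tilde g(u)=F$. If a point of $Z$ were a pole or an essential singularity of $u$, the image of a small punctured disc about it would be dense in a neighbourhood of infinity. As $F$ is bounded on that disc, $\tilde g$ would be bounded, and hence constant. Thus $u$ is entire, and by continuity $u=r^2$ on the whole domain of $\gamma$. Finally, $|F(z)|\leq g(2\ii|z|)$ by (\ref{eq:norms}) and the Cauchy--Schwarz inequality, so Lemma \ref{lem:growth} applies.
\end{proof}

Let $\sigma,\gamma$ issue from $x$ with directions $v,w$. By Lemma \ref{lem:quadratic}, $D(s,t)=d(\sigma(s),\gamma(t))^2$ is a polynomial of degree at most two in each variable. One has $D(s,0)=s^2$ and, by Lemma \ref{lem:first}, $\partial_tD(s,0)=-2s\,(v\cdot w)$. The same holds with the variables exchanged. Therefore, for some constant $b$,
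\[
D(s,t)=\|sv-tw\|^2+b\,s^2t^2 .
\]
The identity $\tilde g(D(z,z))=\Phi_\sigma(z)\cdot\Phi_\gamma(z)$ extends to all complex $z$, and its right-hand side has modulus at most $g(2\ii|z|)$. Lemma \ref{lem:growth} forces $b=0$.

Thus $\sigma(s)\mapsto sv$ is a well-defined isometric embedding of $M$ into $T_x$. Its image is convex, since $M$ is geodesic and the geodesics of a Hilbert space are straight segments. \qed

\subsection{Proof of Proposition \ref{prop:cut}}\label{sec:proofcut}
Suppose that two distinct minimising geodesics $\sigma,\gamma$ join $x$ to $y$. Their directions $v,w$ are distinct, since $\|v-w\|=\lim_{t\downarrow0}d(\sigma(t),\gamma(t))/t$ by (\ref{eq:chord}). By (\ref{eq:proj}), $\Pi_x\Phi(y)$ equals both $\psi(d(x,y))\,v$ and $\psi(d(x,y))\,w$. Hence $\psi(d(x,y))=0$.

Such points $y$ are dense in the cut locus of $x$ \cite{bishop,wolter}. So every finite cut distance is a zero of $\psi$. The cut distance is a continuous map from the connected unit tangent bundle to $(0,\infty]$. Since it takes only countably many values, it is constant. An infinite constant gives the first alternative, and a finite one gives the second. \qed

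\subsection{Proof of Proposition \ref{prop:rankone}}\label{sec:proofrankone}
Scale the metric so that $\kappa=2$. The radial part of the Laplacian is
\[
\Delta=\partial_r^2+\big((n-1)\coth r+q\tanh r\big)\partial_r ,
\]
where $q=n-1,1,3,7$ in the real, complex, quaternionic and octonionic cases. With $2\rho=n-1+q\leq2(n-1)$, the spherical function $\varphi_t$ has eigenvalue $-(t^2+\rho^2)$ \cite{helgason2}. For $a>2\rho$, the function $f_a=(\cosh r)^{-a}$ and its radial derivatives are bounded and integrable, and
\[
\Delta f_a=a(a-2\rho)\,f_a-a(a+1-q)\,f_{a+2}.
\]
The spherical transforms $\hat f_a(t)=\int_M f_a\,\varphi_t\,d\mathrm{vol}$, for real $t$, therefore satisfy
\[
\big(t^2+(a-\rho)^2\big)\,\hat f_a(t)=a(a+1-q)\,\hat f_{a+2}(t).
\]
So $\hat f_a$ decreases faster than any power of $t$, and $\hat f_a(t)$ has the same sign as $\hat f_{a+2j}(t)$ for every $j\geq0$. As $j\to\infty$, the normalised measures $f_{a+2j}\,\mathrm{vol}$ concentrate at $o$, where the bounded function $\varphi_t$ equals $1$. This sign is thus positive.

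By the $L^2$-Godement theorem of \cite{source}, a continuous square-integrable radial function is positive-definite if its spherical transform is non-negative and integrable for the Plancherel measure. The density of that measure has polynomial growth, so the theorem applies to $f_a$. \qed

\subsection{Proof of Proposition \ref{prop:complex}}\label{sec:proofcomplex}
Let $W$ be the Weyl group, and $\epsilon$ its sign character. For $t,a\in\mathfrak a$, put
\[
\varpi(t)=\prod_{\alpha>0}\langle\alpha,t\rangle,\qquad
\delta(a)=\prod_{\alpha>0}2\sinh\langle\alpha,a\rangle=\sum_{w\in W}\epsilon(w)\,e^{\langle w\rho,a\rangle}.
\]
The spherical functions $\varphi_t$, for $t\in\mathfrak a$, are positive-definite and bounded by $1$. At $x=\exp_o(a)$, they are given by \cite[Chapter IV, Theorem 5.7]{helgason2}
\[
\varphi_t(x)=\frac{\varpi(\rho)}{\varpi(\ii t)\,\delta(a)}\sum_{w\in W}\epsilon(w)\,e^{\ii\langle t,wa\rangle}.
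\]
A Euclidean factor contributes a character, which is already included in this formula. Define
\[
s_\lambda(t)=\prod_{\alpha>0}\sinc\frac{\langle\alpha,t\rangle}{2\lambda}=\frac{\lambda^N\,\delta(\ii t/2\lambda)}{\varpi(\ii t)} .
\]
For regular $a$, it follows that
\[
s_\lambda(t)\,\varphi_t(x)\,\varpi(t)^2=\frac{(-\lambda)^N\varpi(\rho)}{\delta(a)}\sum_{w,w'\in W}\epsilon(ww')\,e^{\ii\langle t,\,wa+w'\rho/2\lambda\rangle}.
\]
Integrate against $e^{-|t|^2/4\lambda}dt$, and use $\sum\epsilon(ww')e^{-\langle wa,w'\rho\rangle}=(-1)^N|W|\,\delta(a)$. Since $n=\dim\mathfrak a+2N$ and $|a|=d(o,x)$, the result is
\begin{equation}\label{eq:gauss}
\lambda^{n/2}\,e^{-|\rho|^2/4\lambda}\,e^{-\lambda d(o,x)^2}=c_M\int_{\mathfrak a}e^{-|t|^2/4\lambda}\,s_\lambda(t)\,\varphi_t(x)\,\varpi(t)^2\,dt ,
\end{equation}
where $c_M>0$ does not depend on $\lambda$. By invariance and continuity, this holds for all $x\in M$. For the three-dimensional hyperbolic space, it is equivalent to the formula for the transform of the Gaussian found in \cite{source}.

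Multiply (\ref{eq:gauss}) by $\lambda^{\nu-1}e^{-R^2\lambda}$ and integrate over $\lambda>0$. The double integral converges absolutely, because $|s_\lambda\varphi_t|\leq1$ and $\int e^{-|t|^2/4\lambda}\varpi(t)^2dt$ is a multiple of $\lambda^{n/2}$. By (\ref{eq:mixture}),
\[
g_{R,\nu}(d(o,x))=c_M\int_{\mathfrak a}m(t)\,\varphi_t(x)\,\varpi(t)^2\,dt,\qquad m(t)=\int_0^\infty s_\lambda(t)\,\tau_t(d\lambda),
\]
where $\tau_t(d\lambda)=\lambda^{\nu}\exp(-R^2\lambda-|t|^2/4\lambda)\,d\lambda/\lambda$. It remains to show that $m(t)\geq0$ for $t\neq0$.

Put $\lambda_0=|t|/2R'$. If $\lambda\geq\lambda_0$, then $|\langle\alpha,t\rangle|/2\lambda\leq\kappa R'<\pi$ for every root, so $s_\lambda(t)\geq(\sinc\kappa R')^N$. If $\lambda<\lambda_0$, one still has $s_\lambda(t)\geq-1$. The involution $\lambda\mapsto\lambda^*=|t|^2/(4R^2\lambda)$ preserves both $d\lambda/\lambda$ and the exponential factor in $\tau_t$. It maps $(0,\lambda_0)$ into $(\lambda_0,\infty)$, and $\lambda/\lambda^*\leq(R/R')^2$ on the first of these intervals. Therefore, $\tau_t(0,\lambda_0)\leq(R/R')^{2\nu}\,\tau_t(\lambda_0,\infty)$, and
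\[
m(t)\geq\big((\sinc\kappa R')^N-(R/R')^{2\nu}\big)\,\tau_t(\lambda_0,\infty)\geq0 .
\]
The kernel is thus a positive mixture of positive-definite kernels. \qed

\subsection{Proof of Lemma \ref{lem:embed}}\label{sec:proofembed}
The constant $\kappa$ of a product is the largest of those of its factors. It is thus enough to treat an irreducible space $G/H$ which is not of complex type. Let $\mathfrak g=\mathfrak h+\mathfrak p$ be the Cartan decomposition. The simple complex Lie algebra $\mathfrak g_{\mathbb C}$ has the Cartan decomposition $(\mathfrak h+\ii\mathfrak p)+(\mathfrak p+\ii\mathfrak h)$. The corresponding symmetric space $M'$ is of complex type. With a suitable scaling of its metric, it contains $G/H$ as a complete totally geodesic submanifold. Since $M'$ is a Hadamard manifold, this embedding preserves distances, and the constant $\kappa'$ of $M'$ is at least $\kappa$.

Extend $\mathfrak a$ to a Cartan subalgebra $\mathfrak a+\mathfrak t$ of $\mathfrak g$, with $\mathfrak t\subset\mathfrak h$. The roots of $M'$ are the roots of $\mathfrak g_{\mathbb C}$, viewed as real forms on the orthogonal sum $\mathfrak a+\ii\mathfrak t$. The roots of $G/H$ are their non-zero restrictions to $\mathfrak a$, and the multiplicity of each is the number of roots which restrict to it \cite[Chapter VI]{helgason1}.

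Order the roots lexicographically, taking $\mathfrak a$ first. The highest root $\beta$ of $\mathfrak g_{\mathbb C}$ is long, and it restricts to the highest root of $G/H$. If $\theta$ is the Cartan involution of $\mathfrak g$, extended complex-linearly, then $-\beta\circ\theta$ is a root with the same restriction. When the multiplicity is one, $\beta=-\beta\circ\theta$, so $\beta$ vanishes on $\ii\mathfrak t$. Then $\kappa'=|\beta|=|\beta|_{\mathfrak a}|\leq\kappa$. \qed

\end{document}
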